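\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cG{\mathcal G}
\def\cH{\mathcal H}\def\cI{\mathcal I}\def\cJ{\mathcal J}\def\cK{\mathcal K}
\def\cL{\mathcal L}\def\cM{\mathcal M}\def\cP{\mathcal P}\def\cS{\mathcal S}
\def\cT{\mathcal T}\def\R{\mathbb R}\def\E{\mathsf E}\def\ud{\mathrm d}\def\e{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[The singular set in a stopper vs.\ singular-controller game]{The singular set of the value function in a\\ stopper vs.\ singular-controller game}
\author{Claude}
\date{Autonomous unpublished manuscript}
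\keywords{singular control, optimal stopping, zero-sum games, free boundaries, partial regularity}

\begin{document}

\begin{abstract}
We consider finite-horizon zero-sum games between a stopper and a singular-controller in $\R^d$. The data are smooth, the noise is non-degenerate, and the unit cost of control is a constant that strictly exceeds the slope of the stopping payoff. For $d=1$, under convexity and monotonicity assumptions, the value is known to be $C^1$. We show that this is false without convexity, and we find the optimal substitute in every dimension.

With neither convexity nor monotonicity, the time derivative and the Hessian of the value are locally bounded, and the time derivative satisfies a differential Harnack inequality across both free-boundaries. The value is $C^1$ at every point outside a set of $\sigma$-finite $d$-dimensional parabolic Hausdorff measure. The exponent $d$ is optimal, even for real-analytic data. If $d\le2$, the value is $C^1$ at every point of almost every time slice. An optimally controlled path that starts outside the singular set does not meet it before the game is stopped.
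\end{abstract}

\maketitle

\section{Introduction}

In a stopper vs.\ singular-controller game, one player displaces a diffusion at a cost proportional to the distance moved, and the other decides when the game ends. The value $v$ solves a variational inequality with an obstacle and a gradient constraint. There are two free-boundaries, one for each player, and the behaviour of $v$ across them is the starting point for describing optimal play.

One-dimensional games with infinite horizon were solved in \cite{HSZ}. On a finite horizon and in any dimension, Bovo, De Angelis and Issoglio \cite{BDI} proved that the value exists and belongs to $W^{1,2;p}_{\ell oc}$ with $p$ finite. This makes $\nabla v$ continuous, but gives no continuity of $v_t$. For $d=1$, with a stopping payoff that depends only on time and with convex, time-monotone data, Bovo and De Angelis \cite{BD} constructed a saddle point. In that setting Bovo and Milazzo \cite{BM} proved that $v$ is globally $C^1$, and that $v_{xx}$ and $v_{tx}$ are continuous off the stopping boundary. Their proof uses two monotone boundaries and a representation of $v_x$ as the value of a stopping problem. Neither is available in the general game.

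We ask how much of the global $C^1$ regularity belongs to the game itself. Assume that the data are smooth, that the noise is non-degenerate, and that the unit cost of control is a constant strictly larger than the slope of the stopping payoff. Let $\Sigma$ be the set where $v_t$ does not exist. We prove the following, in every dimension.
\begin{itemize}
\item The derivatives $v_t$ and $D^2v$ are locally bounded. Locally, $v_{tt}+c|\nabla v_t|^2\le C$ away from the stopping set, and $-v_{tt}+c|\nabla v_t|^2\le C$ away from the action set.
\item The value is $C^1$ at each point outside $\Sigma$, and $\Sigma$ has parabolic codimension at least two. If $d\le2$, almost every time slice misses $\Sigma$ (Theorem \ref{thm:main}).
\item Off the stopping set, $v_t$ can jump only where the size of the controller's largest optimal jump is discontinuous in time. An optimally controlled path started outside $\Sigma$ avoids $\Sigma$ until the game is stopped (Theorem \ref{thm:where}).
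\item Codimension two is attained. There is a game with real-analytic data, satisfying the assumptions of \cite[Sec.\ 2]{BM} except convexity of the running cost, in which $v_t$ jumps along a whole half-line (Theorem \ref{thm:ex}).
\end{itemize}
These results do not contain those of \cite{BM}, where less smoothness is needed, the half-line is allowed as state space, and second derivatives are shown to be continuous. We do not know whether almost every time slice misses $\Sigma$ when $d\ge3$.

Each constraint has its own literature. For elliptic equations with gradient constraint, Hessian bounds go back to \cite{Ev,Wi}. Continuity of the Hessian is obtained under convexity in \cite{SS} and, for box constraints in any dimension, in \cite{CQ}. Without convexity, second-order smooth fit can fail in stationary problems \cite{DFM,Jo}. For a single controller with globally bounded data, semiconcavity can be obtained by the methods of \cite{Kr}. For parabolic obstacle problems, continuity of the time derivative under time-monotonicity is due to \cite{CF}, and continuity for almost every time in dimension one to \cite{BDM}. Semiconvexity in time is used in \cite{ACM,FRS}. Thus our estimates at the stopping boundary are close to known ones, and they come at no extra cost from the argument for the action boundary.

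The difficulty at the action boundary is localisation. The value is an infimum of suprema, so there is no global semiconcavity to start from. Local estimates are obstructed by the drift of the linearised equation, which becomes infinite on the action set and carries information along the controller's jumps. We build cut-off functions from the value itself, so that this drift acts on them with a favourable sign. We then apply the maximum principle to a Schur complement of the space-time Hessian. The inequality we obtain has the form of those of Li and Yau \cite{LY}, and the idea of optimising over a space-time direction is borrowed from Hamilton \cite{Ha}.

Section \ref{sec:set} describes the game and Section \ref{sec:main} states the results. Section \ref{sec:pen} constructs the local approximations, and Section \ref{sec:harn} proves the Harnack inequality. Sections \ref{sec:size} and \ref{sec:where} deal with the size and the location of $\Sigma$. The example is in Section \ref{sec:ex}.

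\section{Problem formulation and main assumptions}\label{sec:set}

Fix $T>0$, $r\ge0$ and $\alpha_0>0$. Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. For $t\in[0,T]$, let $\cT_t$ be the set of stopping times with values in $[0,T-t]$. Let $\cA_t$ be the set of pairs $(n,\nu)$ in which $n$ is a progressively measurable unit vector and $\nu$ is adapted, non-decreasing and right-continuous, with $\nu_{0-}=0$ and $\E[\nu_{T-t}^2]<\infty$. The state and the expected payoff are
\begin{gather*}
X_s=x+\int_0^s\mu(X_u)\,\ud u+\int_0^s\sigma(X_u)\,\ud W_u+\int_{[0,s]}n_u\,\ud\nu_u,\\
\cJ_{t,x}(\tau,n,\nu)=\E\Big[\e^{-r\tau}g(t+\tau,X_\tau)+\int_0^\tau\e^{-rs}h(t+s,X_s)\,\ud s+\alpha_0\int_{[0,\tau]}\e^{-rs}\,\ud\nu_s\Big].
\end{gather*}
The stopper maximises over $\cT_t$ and the controller minimises over $\cA_t$. We write $\cE=(0,T)\times\R^d$ and
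\[
a=\tfrac12\sigma\sigma^\top,\qquad \cL\varphi=a:D^2\varphi+\mu\cdot\nabla\varphi,\qquad \cP=-\partial_t-\cL+r,\qquad \Theta=h-\cP g.
\]
Here $\nabla$ and $D^2$ act on the space variables, and $A:B=\operatorname{tr}(AB)$. The next two assumptions hold throughout.

\begin{assumption}[Dynamics]\label{ass:1}
The functions $\mu$ and $\sigma$ are $C^\infty$ with at most linear growth, and $a(x)$ is positive definite for every $x\in\R^d$.
\end{assumption}

\begin{assumption}[Payoff]\label{ass:2}
The functions $g,h:[0,T]\times\R^d\to[0,\infty)$ are $C^\infty$, and $|\nabla g|<\alpha_0$ everywhere. For some $K_0>0$ we have $g+h\le K_0(1+|x|^2)$, $g_t\le K_0$, $h_t\le K_0$ and $\Theta\ge-K_0$.
\end{assumption}

Apart from smoothness, the constant cost and the strict inequality $|\nabla g|<\alpha_0$, these are the hypotheses of \cite{BDI}. The strict inequality is automatic when $g=g(t)$, as in \cite{BD,BM}.

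The space $W^{1,2;p}$ consists of functions $\varphi$ with $\varphi,\varphi_t,\nabla\varphi,D^2\varphi\in L^p$. We denote Hausdorff measure by $\cH^k$. The Hausdorff measure built from the distance $|x-y|+|t-s|^{1/2}$ is $\cH^k_{\rm par}$. For this distance, $\cE$ has dimension $d+2$ and a time slice has dimension $d$. We use the standard $L^p$ and Schauder theory and the maximum principle for strong solutions \cite{Li}.

\section{Some previous results and the main theorem}\label{sec:main}

\subsection{Initial properties of the value function}
Fix $p\in(d+2,\infty)$. By \cite[Th.\ 3.3]{BDI}, the game has a value $v\in W^{1,2;p}_{\ell oc}([0,T]\times\R^d)$, with at most quadratic growth and $v(T,\cdot)=g(T,\cdot)$. In particular $v$ and $\nabla v$ are continuous. Moreover, setting
\[
\cC=\{z\in\cE:v(z)>g(z)\},\qquad \cI=\{z\in\cE:|\nabla v(z)|<\alpha_0\},
\]
we have
\begin{equation}\label{eq:VI}
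v\ge g,\qquad|\nabla v|\le\alpha_0,\qquad\cP v\le h\ \text{ a.e.\ in }\cC,\qquad\cP v\ge h\ \text{ a.e.\ in }\cI.
\end{equation}
The stopping set is $\cS=\cE\setminus\cC$ and the action set is $\cM=\cE\setminus\cI$. On $\cS$ we have $\nabla v=\nabla g$, so $\cS\cap\cM=\varnothing$ and $\cC\cup\cI=\cE$. In $\cC\cap\cI$ the value is smooth. Dividing $g$, $h$ and $v$ by $\alpha_0$, \emph{we assume from now on that $\alpha_0=1$}.

\subsection{Optimal jumps}
For $z=(t,x)\in\cE$, set
\[
J(z)=\{y\in\R^d:v(t,x)=v(t,y)+|x-y|\},\qquad\ell(z)=\max_{y\in J(z)}|x-y|.
\]
These are the points to which the controller can jump without loss, and the size of the largest such jump. Since $v\ge0$, we have $\ell\le v$. By continuity of $v$, the function $\ell$ is upper semicontinuous.

If $y\in J(z)\setminus\{x\}$, then $\nabla v(t,\cdot)=(x-y)/|x-y|$ on the segment $[y,x]$. Hence $J(z)$ is a segment leaving $x$ in the direction $-\nabla v(z)$. If $\ell(z)>0$, then $\{t\}\times J(z)\subset\cM\subset\cC$. Also,
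\begin{equation}\label{eq:ray}
\ell(t,y)=\ell(t,x)-|x-y|,\qquad y\in J(t,x).
\end{equation}
For compact $\cK\subset\cC$, the set $\hat\cK=\{(t,y):(t,x)\in\cK,\ y\in J(t,x)\}$ is therefore a compact subset of $\cC$.

\subsection{Main result}
Let $\Sigma$ be the set of points $(t,x)\in\cE$ at which $v(\cdot,x)$ is not differentiable, and let $\Sigma_t=\{x:(t,x)\in\Sigma\}$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following hold for every $d\ge1$.
\begin{itemize}
\item[i)] We have $v\in W^{1,2;\infty}_{\ell oc}(\cE)$ and $\nabla v_t\in L^2_{\ell oc}(\cE)$. In the sense of distributions, with local constants $c,C>0$,
\begin{equation}\label{eq:LY}
v_{tt}+c|\nabla v_t|^2\le C\ \text{ in }\cC,\qquad-v_{tt}+c|\nabla v_t|^2\le C\ \text{ in }\cI.
\end{equation}
\item[ii)] The one-sided derivatives $\partial_t^\pm v$ exist everywhere in $\cE$. At each point of $\cE\setminus\Sigma$, the value is differentiable and $\partial^\pm_tv$ and $\nabla v$ are continuous.
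\item[iii)] The set $\Sigma$ is a countable union of graphs $\{(\tau(x),x):x\in E\}$, where $E\subset\R^d$ is bounded and $|\tau(x)-\tau(y)|\le L|x-y|^2$ on $E$ for some $L$. In particular, $\Sigma$ is $\sigma$-finite for $\cH^d_{\rm par}$.
\item[iv)] If $d=1$, the set $\{t:\Sigma_t\ne\varnothing\}$ is $\cH^{1/2}$-null. If $d\ge2$, then $\cH^{d-2}(\Sigma_t)=0$ for a.e.\ $t$. In particular, if $d\le2$, then $\Sigma_t=\varnothing$ for a.e.\ $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Part i) is Proposition \ref{prop:limit}. Parts ii) and iii) are Proposition \ref{prop:graph}. Part iv) follows from iii) and Lemma \ref{lem:sard}.
\end{proof}

Let $j=|\partial_t^+v-\partial_t^-v|$, so that $\Sigma=\{j>0\}$. A control is \emph{optimal} at $(t,x)$ if $\sup_{\tau\in\cT_t}\cJ_{t,x}(\tau,n,\nu)=v(t,x)$. Let $\tau_*$ be the first time $s\ge0$ at which $(t+s,X_s)$ or $(t+s,X_{s-})$ lies outside $\cC$.

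\begin{theorem}\label{thm:where}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following hold.
\begin{itemize}
\item[i)] For every compact $\cK\subset\cC$ there is $C>0$ such that
\[
j(t,x)\le C\Big(\ell(t,x)-\liminf_{s\to t}\ell(s,x)\Big),\qquad(t,x)\in\cK.
\]
\item[ii)] On $\cS$ we have $\partial_t^-v=g_t$.
\item[iii)] Let $(t,x)\in\cC\setminus\Sigma$ and suppose that $(n,\nu)$ is optimal at $(t,x)$. Then, almost surely, $(t+s,X_s)\notin\Sigma$ for all $s\in[0,\tau_*)$.
\end{itemize}
\end{theorem}

By i) and ii), $v\in C^1(\cE)$ whenever $t\mapsto\ell(t,x)$ is continuous and $t\mapsto(v-g)(t,x)$ is non-increasing, for every $x$. The structural assumptions of \cite{BM} supply both properties: there $\ell=(x-b(t))^+$ with a continuous boundary $b$. The existence of an optimal control is a hypothesis in iii), and we do not address it.

\begin{theorem}\label{thm:ex}
Let $d\ge1$, $\mu=0$, $\sigma=\sqrt2\,\mathrm{Id}$, $r=0$, $\alpha_0=1$, $g(t)=T-t$ and
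\[
h(x)=K(1+\tanh x_1)+K\log^2(1+\e^{x_1-L}).
\]
For suitable $K,L,T>0$ there is $t_*\in(0,T)$ such that $\{t_*\}\times\{x_1\ge L\}\subset\Sigma$.
\end{theorem}

Thus $\cH^d_{\rm par}(\Sigma)$ can be positive, and $v$ need not be $C^1$.

\section{Penalisation and localisation}\label{sec:pen}

Let $\theta\in C^\infty(\R)$ vanish on $(-\infty,0]$ and satisfy $\theta'(y)=\e^{-1/y}$ for $y>0$. Then $\theta$ is convex, Lipschitz and unbounded, and
\begin{equation}\label{eq:theta}
\theta(y)\le y^+,\qquad\theta'(y)^2\le(y^+)^2\,\theta''(y).
\end{equation}
No constant below depends on the penalisation parameter $\eps$.

\subsection{Near a point of $\cC$}
In $\cC$, set $\lambda=h-\cP v$. By \eqref{eq:VI}, $\lambda\ge0$, and $\lambda=0$ a.e.\ on $\{|\nabla v|<1\}$.

Fix a compact $\cK\subset\cC$ and a compact neighbourhood $\cK'\subset\cC$ of $\hat\cK$. Take $z_0=(t_0,x_0)\in\cK$ and $R>\ell(z_0)$. Choose a smooth convex open set $O\supset J(z_0)$ with $\diam O\le R$, and an open interval $I\ni t_0$, such that $Q=I\times O$ satisfies $\overline Q\subset\cK'$. The interval $I$ will be taken short. In this subsection, $C$ and $C_1$ depend only on $\cK'$ and the data, while $C_Q$ and $c_Q$ may depend on all the choices made.

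Let $H$ be a smooth, convex, Lipschitz function on $\R^d$ with $H(q)=(|q|^2-1)/2$ for $|q|\le3$. Put $\beta_\eps(q)=\theta(H(q)/\eps)$. Let $u=u^\eps$ solve
\begin{equation}\label{eq:pen}
\cP u+\beta_\eps(\nabla u)=h\ \text{ in }Q,\qquad u=v\ \text{ on }\partial_PQ,
\end{equation}
where $\partial_PQ$ consists of the lateral and terminal parts of $\partial Q$. The nonlinearity is Lipschitz, so there is a unique solution in $W^{1,2;p}(Q)$, and it is smooth in $Q$. We write
\begin{equation}\label{eq:G}
\beta=\beta_\eps(\nabla u),\qquad B=D\beta_\eps(\nabla u),\qquad\cG=-\partial_t-\cL+B\cdot\nabla.
\end{equation}
Note that $\cG\varphi\ge0$ at an interior local maximum of $\varphi$, and that
\[
\cG(\varphi_1\varphi_2)=\varphi_1\cG\varphi_2+\varphi_2\cG\varphi_1-2\nabla\varphi_1\cdot a\nabla\varphi_2.
\]

\begin{lemma}\label{lem:conv}
We have $u\ge v$, and $u\to v$ uniformly on $\overline Q$ as $\eps\to0$. If $I$ is short enough, then $|\nabla u|\le2$ on $\overline Q$ for all $\eps$.
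\end{lemma}

\begin{proof}
Denote by $Sf$ the solution of $\cP y=f$ in $Q$ that vanishes on $\partial_PQ$. Then $\|Sf\|_\infty+\|\nabla Sf\|_\infty\le C_O\|f\|_{L^p(Q)}$, with $C_O$ independent of $I$ when $|I|\le1$. Comparison gives $v\le u\le v+S\lambda$.

For $\delta\in(0,1)$, choose $M$ so large that $y=2S(\lambda-M)^+\ge0$ satisfies $y\le\delta$ and $|\nabla y|\le\delta/2$. Set $\bar v=(1+\delta)v+y\ge v$. Since $h\ge0$, we have $\cP\bar v\ge h-2(\lambda\wedge M)$. Almost everywhere on $\{\lambda>0\}$ we have $|\nabla\bar v|\ge1+\delta/2$, so $\beta_\eps(\nabla\bar v)\ge2M$ there for small $\eps$. Hence $\bar v$ is a supersolution of \eqref{eq:pen}, and $u\le\bar v$. This proves the convergence.

For short $I$ we have $|\nabla S\lambda|\le1/2$. Since $0\le u-v\le S\lambda$, with equality on $\partial_PQ$, it follows that $|\nabla u|\le3/2$ on $\partial_PQ$. Differentiating \eqref{eq:pen} gives
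\[
\cG u_{x_i}=h_{x_i}-ru_{x_i}+a_{x_i}:D^2u+\mu_{x_i}\cdot\nabla u.
\]
If $\vartheta>0$ is an ellipticity constant of $a$ on $\cK'$, Young's inequality yields
\begin{equation}\label{eq:grad}
\cG|\nabla u|^2\le C(1+|\nabla u|^2)-\vartheta|D^2u|^2.
\end{equation}
By the maximum principle, $1+|\nabla u|^2\le\frac{13}4\e^{C|I|}$, which is at most $5$ for short $I$.
\end{proof}

The next lemma uses the fact that no optimal jump from $z_0$ reaches $\partial O$.

\begin{lemma}\label{lem:lyap}
If $I$ is short enough, there are $\kappa\in(0,1)$ and a smooth function $\phi$ such that $\psi=(v-\phi)/\kappa$ satisfies
\[
\psi>0\ \text{ on }\overline Q,\qquad\psi(z_0)<3R,\qquad\psi>7R\ \text{ on }\partial Q,
\]
and $\psi_\eps=(u-\phi)/\kappa$ satisfies
\begin{equation}\label{eq:lyap}
\cG\psi_\eps\ge|B|-C_Q,\qquad|\nabla\psi_\eps|\le C_Q.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Gamma(x)=v(t_0,x)+|x-x_0|-v(z_0)$ is non-negative and vanishes only on $J(z_0)$. Choose $\kappa\in(0,1)$ with $\Gamma\ge9R\kappa$ on $\partial O$, and consider
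\[
\kappa^{-1}\big(v(t,x)-v(z_0)+(1-\kappa)|x-x_0|\big)+2R.
\]
At $t=t_0$ this equals $\Gamma/\kappa-|x-x_0|+2R$. It is therefore at least $R$ on $\overline O$, equal to $2R$ at $x_0$, and at least $10R$ on $\partial O$. Take $I$ so short that the function changes by at most $R/2$ as $t$ ranges over $\overline I$. Add a large multiple of $(t-t_0)^2$, and replace $|x-x_0|$ by $(|x-x_0|^2+\delta^2)^{1/2}$ with $\delta$ small. The result is a function $\psi$ with the stated properties and with $|\nabla\phi|\le1-\kappa$.

Since $\beta_\eps$ is convex and vanishes on the unit ball, $0\ge\beta+B\cdot(q-\nabla u)$ whenever $|q|\le1$. Hence $B\cdot\nabla u-\beta\ge|B|$, and so $\cG u\ge|B|-C_Q$. Also $\cG\phi\le(1-\kappa)|B|+C_Q$. Subtracting gives the first inequality in \eqref{eq:lyap}. The second follows from Lemma \ref{lem:conv}.
\end{proof}

\begin{proposition}\label{prop:beta}
On $D=Q\cap\{\psi<6R\}$ we have $\beta\le CR$ for small $\eps$, and $\lambda\le CR$ a.e. In particular, $\lambda\le C\ell$ a.e.\ on $\cK$.
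\end{proposition}

\begin{proof}
By Lemma \ref{lem:conv}, $\beta=\theta\big((|\nabla u|^2-1)/(2\eps)\big)\le2/\eps$ and $B=\eps^{-1}\theta'\nabla u$. Where $\theta'>0$ we have $|\nabla u|>1$. Convexity of $\theta$ and \eqref{eq:grad} thus give $\cG\beta\le C_1|B|$. Set
\[
\Phi=(C_1+1)\psi_\eps+\frac2\eps\exp\Big(\frac{\psi_\eps-7R}{\sqrt\eps}\Big).
\]
Since $\psi_\eps\ge\psi$, we have $\beta<\Phi$ on $\partial Q$.

Suppose that $\beta-\Phi$ has a positive maximum in $Q$. At that point $\beta>\min_{\overline Q}\psi>0$, so $|B|\ge c_Q/\eps$. By \eqref{eq:lyap}, for small $\eps$,
\[
\eps^{-1/2}\cG\psi_\eps-\eps^{-1}\nabla\psi_\eps\cdot a\nabla\psi_\eps\ge0
\]
there. So $\cG$ applied to the exponential term is non-negative. Consequently
\[
\cG\Phi\ge(C_1+1)(|B|-C_Q)>C_1|B|\ge\cG\beta,
\]
which is impossible at a maximum of $\beta-\Phi$.

Thus $\beta\le\Phi$. Since $\psi_\eps\to\psi$ uniformly, $\Phi\le CR$ on $D$ for small $\eps$. As $\beta=h-\cP u\to\lambda$ in distributions, $\lambda\le CR$ a.e.\ on $D$. For the last claim, let $z_0$ be a Lebesgue point of $\lambda$ and let $R\downarrow\ell(z_0)$.
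\end{proof}

Take smooth non-increasing functions $\zeta_1,\zeta_2$ such that $\zeta_1$ falls from $1$ to $0$ on $[4R,5R]$, and $\zeta_2$ does so on $[3R,4R]$. Put $\eta_i=\zeta_i(\psi_\eps)$. These functions have compact support in $D$, and by \eqref{eq:lyap},
\[
\cG\eta_i=\zeta_i'\,\cG\psi_\eps-\zeta_i''\,\nabla\psi_\eps\cdot a\nabla\psi_\eps\le C_Q.
\]
This is an upper bound that does not involve the large drift $B$.

\subsection{Near a point of $\cS$}
Let $z_0\in\cS$, and let $Q\ni z_0$ be a smooth cylinder with $\overline Q\subset\cI$. The function $u_0=g-v\le0$ satisfies $\cP u_0\le-\Theta$ a.e., with equality on $\{u_0<0\}$. Also $\cP u_0=0$ a.e.\ on $\{u_0=0\}$. Let $u=u^\eps$ solve
\[
\cP u+\theta(u/\eps)=-\Theta\ \text{ in }Q,\qquad u=u_0\ \text{ on }\partial_PQ.
\]
Choose $M>0$ with $\theta(M)\ge\sup_Q|\Theta|$. Then $u_0$ is a subsolution and $u_0+M\eps$ is a supersolution. So $u_0\le u\le u_0+M\eps$, and $\beta:=\theta(u/\eps)\le\theta(M)$. Interior $W^{1,2;p}$ estimates bound $\nabla u$ locally. Here we set $B=0$ in the definition of $\cG$, and we take ordinary cut-off functions $\eta_1,\eta_2$.

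\section{A differential Harnack inequality for $v_t$}\label{sec:harn}

We treat the two cases together. In both, $u$ is smooth and
\begin{equation}\label{eq:common}
\cP u+\beta=f,\qquad\beta=\theta(w/\eps),
\end{equation}
with the following notation:
\[
\begin{array}{llll}
z_0\in\cC:\quad&f=h,&w=\tfrac12(|\nabla u|^2-1),\quad&k=r;\\[2pt]
z_0\in\cS:&f=-\Theta,\quad&w=u,&k=r+\eps^{-1}\theta'.
\end{array}
\]
The cut-offs satisfy $0\le\eta_i\le1$ and $\eta_1=1$ on $\supp\eta_2$. For small $\eps$, we have $\eta_2=1$ on a fixed neighbourhood of $z_0$. Moreover,
\begin{equation}\label{eq:cut}
|\nabla\eta_i|\le C,\qquad\cG(\eta_i^2)\le C,\qquad|u|+|\nabla u|+\beta\le C\ \text{ on }\supp\eta_1.
\end{equation}
In this section $c,C>0$ may depend on everything except $\eps$, and we work on $\supp\eta_1$.

For a constant vector $V=(\xi_0,\xi)\in\R\times\R^d$, a subscript $V$ denotes $\xi_0\partial_t+\xi\cdot\nabla$. A subscript $\xi$ denotes $\xi\cdot\nabla$. Differentiating \eqref{eq:common} once and twice gives
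\begin{align}
\cG u_V+ku_V&=f_V+a_\xi:D^2u+\mu_\xi\cdot\nabla u,\label{eq:d1}\\
\cG u_{VV}+ku_{VV}+c\,\beta_V^2&\le f_{VV}+2a_\xi:D^2u_V+a_{\xi\xi}:D^2u+2\mu_\xi\cdot\nabla u_V+\mu_{\xi\xi}\cdot\nabla u.\label{eq:d2}
\end{align}
To obtain \eqref{eq:d2}, we discarded the term $\eps^{-1}\theta'|\nabla u_V|^2\ge0$, which appears when $z_0\in\cC$. We also used
\[
\beta_V^2=\eps^{-2}(\theta')^2w_V^2\le C\eps^{-2}\theta''w_V^2.
\]
This follows from \eqref{eq:theta}, because the bound on $\beta$ bounds $w/\eps$ from above. Only the sign $k\ge0$ will be used. In particular, \eqref{eq:grad} holds in both cases.

\begin{lemma}\label{lem:hess}
We have $\eta_1(|D^2u|+|u_t|)\le C$.
\end{lemma}

\begin{proof}
Let $m$ be the largest eigenvalue of $D^2u$. For a constant $A$ to be chosen, set
\[
Z=\eta_1^2\big((m^+)^2+u_t^2\big)+A|\nabla u|^2.
\]
Let $\bar z=(\bar t,\bar x)$ maximise $Z$ on $\supp\eta_1$. If $\eta_1(\bar z)=0$, then $Z\le CA$. So assume $\eta_1(\bar z)>0$.

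Suppose that $m(\bar z)>0$, and let $e$ be a corresponding unit eigenvector. We replace $m$ by a smooth minorant, chosen to cancel the third derivatives in \eqref{eq:d2}. Define vectors $b_1,\dots,b_d\in\R^d$ by $\sum_la^{il}b_l^q=\frac12a_e^{iq}$ at $\bar x$. Let $\omega(x)$ be the unit vector in the direction of $e+\sum_l(x_l-\bar x_l)b_l$. Then $\omega(\bar x)=e$ and $\omega_{x_l}(\bar x)=b_l-(b_l\cdot e)e$.

The function $\tilde m=\omega\cdot D^2u\,\omega$ satisfies $\tilde m\le m$, with equality at $\bar z$. Since $e$ is an eigenvector orthogonal to each $\omega_{x_l}(\bar x)$, the first derivatives of $\tilde m$ and $u_{ee}$ agree at $\bar z$. Also, at $\bar z$,
\begin{align*}
a:D^2\tilde m&=a:D^2u_{ee}+4\sum_{i,l,q}a^{il}\omega^q_{x_l}u_{ex_qx_i}+O(|D^2u|)\\
&=a:D^2u_{ee}+2a_e:D^2u_e+O(|\nabla\tilde m|+|D^2u|).
\end{align*}
Hence \eqref{eq:d2} with $V=(0,e)$ gives $\cG\tilde m\le C(1+|D^2u|+|\nabla\tilde m|)$ at $\bar z$.

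By \eqref{eq:common}, $|u_t|\le C(1+|D^2u|)$. By \eqref{eq:d1}, $u_t\,\cG u_t\le C|u_t|$. So both $F=\tilde m$ and $F=u_t$ satisfy, at $\bar z$,
\[
|F|\le C(1+|D^2u|),\qquad F\,\cG F\le C|F|(1+|D^2u|+|\nabla F|).
\]
By \eqref{eq:cut} and Young's inequality,
\begin{align*}
\cG(\eta_1^2F^2)&=2\eta_1^2F\,\cG F-2\eta_1^2\nabla F\cdot a\nabla F+F^2\cG(\eta_1^2)-8\eta_1F\,\nabla\eta_1\cdot a\nabla F\\
&\le C(1+|D^2u|^2).
\end{align*}

In $Z$, replace $m^+$ by $\tilde m$ if $m(\bar z)>0$, and by $0$ otherwise. The new function is smooth and still has a local maximum at $\bar z$. With \eqref{eq:grad}, we obtain
\[
0\le C(1+|D^2u|^2)+A\big(C-\vartheta|D^2u|^2\big)\quad\text{at }\bar z.
\]
For large $A$ this bounds $D^2u(\bar z)$, and hence $\max Z$. Thus $\eta_1m^+$ and $\eta_1|u_t|$ are bounded. By \eqref{eq:common}, so is $\eta_1|a:D^2u|$. Ellipticity then bounds all eigenvalues of $\eta_1D^2u$.
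\end{proof}

\begin{lemma}\label{lem:LY}
We have $\eta_2^2\big(u_{tt}+c|\nabla u_t|^2\big)\le C$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hess}, there is $K$ such that $|u_t|\le K$ and $-K\,\mathrm{Id}\le D^2u\le K\,\mathrm{Id}$ on $\supp\eta_2$. Put $N=(K+1)\mathrm{Id}-D^2u$, whose eigenvalues lie in $[1,2K+1]$. Define the smooth function
\begin{equation}\label{eq:F}
F=u_{tt}+\nabla u_t\cdot N^{-1}\nabla u_t=\max_{V=(1,\xi)}\big[u_{VV}-(K+1)|\xi|^2\big].
\end{equation}
It is enough to show that $\eta_2^2F\le C$.

Fix a point where $F>0$. Let $V=(1,\xi)$ be the maximiser at that point, regarded as a constant vector. Then $\xi=N^{-1}\nabla u_t$, and at that point
\[
u_{tV}=F,\qquad u_{VV}>0,\qquad\nabla u_V=(K+1)\xi,\qquad|\xi|\le|\nabla u_t|.
\]
Differentiating the maximum in \eqref{eq:F}, we find that $F$ and $u_{VV}$ have the same first derivatives there, and that
\[
F_{x_ix_l}=u_{VVx_ix_l}+2\,\nabla u_{Vx_i}\cdot N^{-1}\nabla u_{Vx_l}.
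\]
Hence $\cG F\le\cG u_{VV}-c|D^2u_V|^2$. By \eqref{eq:d2} and Young's inequality,
\[
\cG F\le-c\big(|D^2u_V|^2+\beta_V^2\big)+C(1+|\xi|^2).
\]
On the other hand, differentiating \eqref{eq:common} once gives
\[
F=u_{tV}=-\cL u_V+ru_V+\beta_V-f_V-a_\xi:D^2u-\mu_\xi\cdot\nabla u.
\]
So $F^2\le C(|D^2u_V|^2+\beta_V^2+1+|\xi|^2)$. Combining the two estimates,
\[
\cG F\le-cF^2+C(1+|\nabla u_t|^2)\qquad\text{where }F>0.
\]

By \eqref{eq:d1}, $\cG(u_t^2)\le C-2\vartheta|\nabla u_t|^2$. Let $G=F+A(u_t^2-K^2)$, so that $G\le F\le G+AK^2$. For large $A$, we have $\cG G\le-cG^2+C$ where $G>0$. At a positive maximum of $\eta_2^2G$ we have $\eta_2\nabla G=-2G\nabla\eta_2$, and therefore
\[
0\le\cG(\eta_2^2G)=\eta_2^2\,\cG G+G\,\cG(\eta_2^2)+8G\,\nabla\eta_2\cdot a\nabla\eta_2\le-c\,\eta_2^2G^2+C(1+G).
\]
Multiplying by $\eta_2^2$ gives $\eta_2^2G\le C$.
\end{proof}

\begin{proposition}\label{prop:limit}
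Part i) of Theorem \ref{thm:main} holds.
\end{proposition}

\begin{proof}
On a fixed neighbourhood of $z_0$, the functions $u$ converge uniformly to $v$ if $z_0\in\cC$, and to $g-v$ if $z_0\in\cS$. Lemma \ref{lem:hess} gives the $W^{1,2;\infty}$ bound. For a test function $\varphi\ge0$ supported in that neighbourhood, Lemma \ref{lem:LY} gives
\[
c\int\varphi|\nabla u_t|^2\le C\int\varphi-\int\varphi_{tt}u.
\]
So $\nabla u_t$ is locally bounded in $L^2$, and the inequality passes to the limit by weak lower semicontinuity. Since $g$ is smooth, we obtain the first inequality in \eqref{eq:LY} near points of $\cC$, and the second near points of $\cS$. Near the remaining points of $\cI$, the value is smooth.
\end{proof}

\section{The size of the singular set}\label{sec:size}

\begin{proposition}\label{prop:graph}
Parts ii) and iii) of Theorem \ref{thm:main} hold, and $j$ is upper semicontinuous.
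\end{proposition}

\begin{proof}
By \eqref{eq:LY}, we can cover $\cE$ by countably many bounded open boxes $U$, in each of which one of the functions $u=\pm v-Ct^2$ satisfies
\begin{equation}\label{eq:HJ}
u_{tt}+c|\nabla u_t|^2\le0.
\end{equation}
This function is continuous and concave in $t$. Hence $\partial_t^\pm u$ exist and $\partial_t^+u\le\partial_t^-u$. Moreover, $\partial_t^+u$ is lower semicontinuous and $\partial_t^-u$ is upper semicontinuous. Together with continuity of $\nabla v$, this proves ii) and the claim about $j$.

Mollification preserves \eqref{eq:HJ}. For a smooth solution of \eqref{eq:HJ}, the derivative of $u_t$ in a direction $(1,\xi)$ is at most $|\xi|^2/(4c)$. Integrating along a segment, we obtain for $(s,x),(t,y)\in U$ with $s<t$
\begin{equation}\label{eq:harnack}
\partial_t^-u(t,y)-\partial_t^+u(s,x)\le\frac{|x-y|^2}{4c\,(t-s)}.
\end{equation}
Indeed, when both points lie outside $\Sigma$, we can remove the mollification by ii). In general, we apply this case to $(s',x),(t',y)\notin\Sigma$ and let $s'\downarrow s$ and $t'\uparrow t$. This is possible because $\Sigma$ meets each line $\{x=\text{const}\}$ in a countable set.

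The set $\Sigma\cap U$ is the union, over rationals $q_1<q_2$, of the sets
\[
\{z\in U:\partial_t^+u(z)\le q_1,\ \partial_t^-u(z)\ge q_2\}.
\]
By \eqref{eq:harnack}, any two points of such a set satisfy
\[
|t-s|\le\frac{|x-y|^2}{4c\,(q_2-q_1)}.
\]
So the set is a graph of the stated kind. For the parabolic distance it is a Lipschitz image of a bounded subset of $\R^d$. It therefore has finite $\cH^d_{\rm par}$ measure.
\end{proof}

The next lemma is a density argument of the kind used in sharp versions of Sard's theorem, see \cite{Ba}.

\begin{lemma}\label{lem:sard}
Let $E\subset\R^d$ be bounded, and let $\tau:E\to\R$ satisfy $|\tau(x)-\tau(y)|\le L|x-y|^2$. If $d=1$, then $\cH^{1/2}(\tau(E))=0$. If $d\ge2$, then $\cH^{d-2}(\tau^{-1}(t))=0$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
Extending $\tau$ by continuity, we may assume that $E$ is compact. Fix an integer $N\ge1$ and a Lebesgue density point $x$ of $E$. For small $\rho$, every ball of radius $\rho/N$ centred in $B_\rho(x)$ meets $E$. So every $y\in E\cap B_\rho(x)$ is joined to $x$ by a chain in $E$ with $N$ steps, each of length at most $3\rho/N$. Hence $|\tau(y)-\tau(x)|\le9L\rho^2/N$.

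By Vitali's theorem, disjoint balls of this kind, of radii at most $1$, cover $E$ up to a null set. Cover that null set by further balls whose radii have $d$-th powers summing to at most $1/N$. Let $B_i$ be all these balls and $\rho_i$ their radii. Let $I_i$ be the smallest interval containing $\tau(E\cap B_i)$. Then $|I_i|\le18L\rho_i^2/N$ for the first family, and $|I_i|\le4L\rho_i^2$ for the second.

If $d=1$, we obtain $\sum_i|I_i|^{1/2}\le CN^{-1/2}$, which proves the first claim. If $d\ge2$, we obtain
\[
\int_\R\sum_i\rho_i^{d-2}\mathbf 1_{I_i}(t)\,\ud t\le\frac CN.
\]
Along $N=2^n$, the integrand tends to zero for a.e.\ $t$. The balls $B_i$ with $t\in I_i$ cover $\tau^{-1}(t)$, so the second claim follows. For $d=2$ the integrand is an integer, and $\tau^{-1}(t)$ is empty for a.e.\ $t$.
\end{proof}

\section{The location of the singular set}\label{sec:where}

We prove the three parts of Theorem \ref{thm:where} in turn. We write
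\[
\Delta_\delta\varphi(t,x)=\varphi(t+\delta,x)+\varphi(t-\delta,x)-2\varphi(t,x).
\]
For a given point $z_0=(t_0,x_0)$, we set $\cP_0=-\partial_t-a(x_0):D^2$.

\begin{proof}[Proof of Theorem \ref{thm:where} i)]
We first show that $j\le C\ell$ on compact subsets of $\cC$. Let $R>\ell(z_0)$. By Proposition \ref{prop:beta} and the local bound on $D^2v$, there are a constant $c_0$ and a neighbourhood $U$ of $z_0$ such that $|\cP_0v-c_0|\le CR$ a.e.\ on $U$.

Let $\Gamma_0$ be the fundamental solution of $\cP_0$, and put $f_0=(\cP_0v-c_0)\mathbf 1_U$. Then $v-\Gamma_0*f_0$ is smooth in $U$. By scaling,
\[
\|\Delta_\delta\Gamma_0\|_{L^1(\R^{1+d})}=\delta\,\|\Delta_1\Gamma_0\|_{L^1(\R^{1+d})}.
\]
The last norm depends only on $d$. It is finite because $\|\Gamma_0(t,\cdot)\|_{L^1}\le1$ and $\|\partial_{tt}\Gamma_0(t,\cdot)\|_{L^1}\le Ct^{-2}$. Thus $|\Delta_\delta v(z_0)|\le CR\delta+O(\delta^2)$, and so $j(z_0)\le CR$. Now let $R\downarrow\ell(z_0)$.

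Next let $(t,x)\in\cK$. If $\liminf_{s\to t}\ell(s,x)=0$, we are done. Otherwise, take $0<\rho<\liminf_{s\to t}\ell(s,x)$. For $s$ near $t$, the point $y(s)=x-\rho\nabla v(s,x)$ belongs to $J(s,x)$. Hence $v(\cdot,x)-v(\cdot,y(s))$ is maximal at $s$. If $(s,x)\notin\Sigma$, this gives
\[
\partial_t^-v(s,y(s))\le v_t(s,x)\le\partial_t^+v(s,y(s)),
\]
and semiconcavity in $t$ forces equality. Let $s\to t$ from either side. By the semicontinuity of $\partial^\pm_tv$, both numbers $\partial_t^\pm v(t,x)$ lie between $\partial_t^+v(t,y(t))$ and $\partial_t^-v(t,y(t))$. Applying the first step on $\hat\cK$ and using \eqref{eq:ray},
\[
j(t,x)\le j(t,y(t))\le C\big(\ell(t,x)-\rho\big).
\]
It remains to let $\rho\uparrow\liminf_{s\to t}\ell(s,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:where} ii)]
Let $z_0\in\cS$ and $\omega=v-g\ge0$. Then $\omega(z_0)=0$, $\nabla\omega(z_0)=0$ and $\gamma:=-\partial_t^-\omega(z_0)\ge0$. Suppose that $\gamma>0$.

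By Theorem \ref{thm:main} i), the functions $\rho^{-2}\omega(t_0+\rho^2t,x_0+\rho x)$ converge along some sequence $\rho\to0$, locally uniformly and weakly in $W^{1,2;p}_{\ell oc}$. The limit $\omega_0\ge0$ satisfies $\cP_0\omega_0\ge\Theta(z_0)$, with equality on $\{\omega_0>0\}$. Also $\omega_0(t,0)=\gamma|t|$ for $t\le0$. Since $\omega$ is semiconvex in $t$ near $z_0$, the function $\partial_t^-\omega$ is lower semicontinuous there. Hence $\partial_t\omega_0\ge-\gamma$.

The function $Y(t,x)=\omega_0(t-1,x)-\omega_0(t,x)$ thus attains its maximum $\gamma$ at the origin, and $\cP_0Y\le0$ on $\{Y>0\}$. By the strong maximum principle, $Y=\gamma$ for all $t\ge0$. Then $\omega_0(1,0)=-\gamma<0$, a contradiction.
\end{proof}

Part iii) is a stochastic counterpart of the differentiability of the value along optimal trajectories in deterministic control \cite{CS}.

\begin{proof}[Proof of Theorem \ref{thm:where} iii)]
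Let $U_k\ni(t,x)$ be open sets, relatively compact in $\cC$, that increase to $\cC$. Let $\rho_k$ be the exit time of $(t+s,X_s)$ from $U_k$, so that $\rho_k\uparrow\tau_*$. Set
\[
M^\delta_s=\e^{-rs}v(t+\delta+s,X_s)+\int_0^s\e^{-ru}h(t+\delta+u,X_u)\,\ud u+\int_{[0,s]}\e^{-ru}\,\ud\nu_u,
\]
with $M^\delta_{0-}=v(t+\delta,x)$. Since $|\nabla v|\le1$, the jumps of $M^\delta$ are non-negative.

Because $D^2v$ is locally bounded, mollifications of $v$ satisfy $\cP v\le h$ up to a uniformly small error on compact subsets of $\cC$. Apply It\^o's formula to them and pass to the limit. For fixed $k$ and small $|\delta|$, this shows that $M^\delta_{\cdot\wedge\rho_k}$ is a submartingale, and that it remains one after its jumps are subtracted.

As $k\to\infty$, there are two possibilities. Either $M^0_{\rho_k}$ tends to $M^0_{\tau_*}$ and $v=g$ at $(t+\tau_*,X_{\tau_*})$, or it tends to $M^0_{\tau_*-}$ and $v=g$ at $(t+\tau_*,X_{\tau_*-})$. Since $|\nabla g|\le1$, in both cases the limit is at most the payoff obtained by stopping at $\tau_*$. The growth conditions allow dominated convergence, so
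\[
v(t,x)\le\E[M^0_{\rho_k}]\le\cJ_{t,x}(\tau_*,n,\nu)\le v(t,x).
\]
Thus $M^0_{\cdot\wedge\rho_k}$ is a martingale without jumps. In particular, $X_s\in J(t+s,X_{s-})$ for $s\le\rho_k$. Up to and including time $\rho_k$, the path therefore stays in the compact set $\hat\cK\subset\cC$, where $\cK=\overline{U_k}$.

By \eqref{eq:LY}, $\Delta_\delta v\le-\delta j+C\delta^2$ on $\hat\cK$ for small $\delta>0$. Let $\rho\le\rho_k$ be a stopping time. Optional sampling for $M^\delta+M^{-\delta}-2M^0$ gives
\[
\Delta_\delta v(t,x)\le\E\big[\e^{-r\rho}\Delta_\delta v(t+\rho,X_\rho)\big]+C\delta^2\le-\delta\,\e^{-rT}\,\E\big[j(t+\rho,X_\rho)\big]+C\delta^2.
\]
The left-hand side is $o(\delta)$ because $(t,x)\notin\Sigma$. Hence $j(t+\rho,X_\rho)=0$ a.s.

Now let $\rho$ be the minimum of $\rho_k$ and the entry time of the path into the closed set $\hat\cK\cap\{j\ge\gamma\}$, where $\gamma>0$. By right-continuity, the path a.s.\ does not enter this set by time $\rho_k$. Let $\gamma\downarrow0$ and $k\to\infty$.
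\end{proof}

\section{A game whose value is not $C^1$}\label{sec:ex}

In the example, the action set contains two separate intervals, which eventually merge. At that moment the end point of the largest optimal jump changes abruptly.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Assumptions \ref{ass:1} and \ref{ass:2} hold, with $\Theta=h-1$. The payoff depends on the state only through its first coordinate, and projecting a control onto that coordinate does not increase its cost. So it suffices to treat $d=1$.

We use the time to maturity $s=T-t$, also as the argument of $\ell$ and $\lambda$, and we set $u(s,x)=v(T-s,x)-g(T-s)$. Then $u(0,\cdot)=0$, and $u_s-u_{xx}=\Theta-\lambda$ in $\cC$. Since $h$ is increasing, $u_x\ge0$. Also $\cS\subset\{\Theta\le0\}$. Indeed, near a point of $\cS$ we have $u\ge0$ and $u_s-u_{xx}\ge\Theta$, and a strict supersolution has no interior minimum.

\textbf{Step 1: two action intervals.} Fix $\chi\in C_c^\infty((-1,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. Choose $K$, independently of $L$, such that
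\[
h>1\ \text{ on }[-1,\infty),\qquad h'>1+\|\chi''\|_\infty\ \text{ on }[-1,2]\cup[L-1,\infty).
\]
For $y\in\{0\}\cup[L,\infty)$, let $\varphi(s,x)=(s\wedge1)\chi(x-y)$. Suppose that $\varphi-u_x$ has a positive maximum on $[0,s_1]\times\R$ for some $s_1<T$. At the maximum point we have $s>0$, $\chi(x-y)>0$ and $0\le u_x<1$. So this point lies in $\cC\cap\cI$. There
\[
(\partial_s-\partial_{xx})u_x=h'>(\partial_s^--\partial_{xx})\varphi,
\]
which is impossible at a maximum of $\varphi-u_x$. Hence $u_x\ge\varphi$, and
\begin{equation}\label{eq:two}
u_x(s,x)=1\qquad\text{for }1\le s<T,\quad x\in[0,1]\cup[L,\infty).
\end{equation}

\textbf{Step 2: the time derivative on the action set.} Let $\pi(s,x)=x-\ell(s,x)$. We claim that, for a.e.\ $s$,
\begin{equation}\label{eq:foot}
u_s(s,x)=\Theta(\pi(s,x))\qquad\text{whenever }\ell(s,x)>0.
\end{equation}
By Theorem \ref{thm:main} iv), we may assume that $u_s(s,\cdot)$ exists everywhere. For $y\in(\pi(s,x),x)$, the function $u(\cdot,x)-u(\cdot,y)$ is maximal at $s$. So $u_s(s,x)=u_s(s,y)$, and also $u_{xx}(s,y)=0$. By Fubini's theorem, Proposition \ref{prop:beta} and \eqref{eq:ray}, for a.e.\ $s$ and a.e.\ such $y$,
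\[
u_s(s,x)=\Theta(y)-\lambda(s,y),\qquad0\le\lambda(s,y)\le C\big(y-\pi(s,x)\big).
\]
Letting $y\downarrow\pi(s,x)$ proves \eqref{eq:foot}.

\textbf{Step 3: the intervals merge.} Put $P(s)=u(s,L)-u(s,1)\in[0,L-1]$. Using the null control,
\[
P(1)\le u(1,L)\le K\,\E\int_0^1\big(2+\log^2(1+\e^{\sqrt2W_s})\big)\,\ud s.
\]
The right-hand side does not depend on $L$, so we can fix $L$ with $P(1)<L-1$. Let $\kappa=\Theta(1)-\Theta(0)>0$, and take $T>1+L/\kappa$.

Let $x>L$ and $s\in(1,T)$. By \eqref{eq:two}, $\pi(s,1)\le0$ and $u(s,x)=u(s,L)+x-L$. If $P(s)<L-1$, then $\pi(s,x)>1$. If $P(s)=L-1$, then $\pi(s,x)\le0$. By \eqref{eq:foot}, for a.e.\ $s\in(1,T)$ we have $u_s(s,1)\le\Theta(0)$ and
\[
u_s(s,L)\ge\Theta(1)\ \text{ if }P(s)<L-1,\qquad u_s(s,L)\le\Theta(0)\ \text{ if }P(s)=L-1.
\]
Thus the locally Lipschitz function $P$ satisfies $P'\ge\kappa$ a.e.\ on $\{P<L-1\}$. It therefore reaches $L-1$ at some $s_*\in(1,T)$ and stays there.

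For every $x\ge L$, it follows that $u_s(\cdot,x)\ge\Theta(1)$ a.e.\ on $(1,s_*)$ and $u_s(\cdot,x)\le\Theta(0)$ a.e.\ on $(s_*,T)$. Hence $j(T-s_*,x)\ge\kappa$ for all $x\ge L$.
\end{proof}

\end{document}
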